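# How Fast Must Zap Be? The Critical Step-Size Ratio for Optimal Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zap Q-learning updates its matrix gain infinitely faster than its parameter. We ask how much faster this update has to be, for discounted optimal stopping with linear function approximation. A finite ratio of step-sizes turns out to suffice. It depends on the discount factor $\beta$ alone, and not on the Markov chain, the costs, the basis or the dimension. It is also very large: the critical ratio is $\exp(\Theta(\sqrt H\log H))$, where $H=1/(1-\beta)$. The convergence proof needs neither bounded iterates nor a density. For the lower bound we construct stopping problems in which the algorithm is captured by a periodic orbit. In particular, stochastic Newton–Raphson can fail in optimal stopping.

## I. Introduction

Let $\mathbf X=\{X_n\}$ be a Markov chain on a compact Euclidean set $\mathsf X$. Given a running cost $c$, a stopping cost $c_s$ and a discount factor $\beta\in(0,1)$, one seeks a stopping time $\tau$ that minimizes

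$$\mathsf E\Big[\sum_{n<\tau}\beta^nc(X_n)+\beta^\tau c_s(X_\tau)\Big].$$

This paper concerns the Zap Q-learning algorithm for this problem, studied by Chen, Devraj, Bušić and Meyn [1].

### A. Definitions & Problem Setup

Let $\pi$ be the invariant law of the chain and $\varpi$ the stationary law of $(X_0,X_1)$. Expectations involving $(X_0,X_1)$ are taken under $\varpi$.

The cost of continuing is approximated by $Q^\theta=\theta^\top\psi$, where $\psi:\mathsf X\to\mathbb R^d$ and $\Sigma=\mathsf E[\psi(X_0)\psi(X_0)^\top]$ is positive definite. As in [1], [2], the target is the root $\theta^*$ of

$$f(\theta)=\mathsf E\big[\psi(X_0)\{c(X_0)+\beta\min(c_s(X_1),Q^\theta(X_1))-Q^\theta(X_0)\}\big].$$

We write $H=1/(1-\beta)$ and $\sigma=\sqrt{1-\beta^2}$, so that $1/H\le\sigma^2\le2/H$.

### B. Objective

Zap Q-learning has a step-size $\alpha_n$ for the parameter and a step-size $\gamma_n$ for its estimate of the Jacobian of $f$. The analysis in [1] requires $\gamma_n/\alpha_n\to\infty$. The Jacobian estimate then effectively averages a vanishing fraction of the data. With a constant ratio $\gamma_n/\alpha_n=\kappa$, it averages a fraction of order $1/\kappa$.

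Define the *critical ratio* $\kappa^*(\beta)$ as the infimum of those $\kappa_0\ge1$ such that every $\kappa\ge\kappa_0$ gives almost sure convergence to $\theta^*$, from every initialization, in every problem with discount factor $\beta$. Is $\kappa^*(\beta)$ finite, and how does it grow with $H$?

### C. Literature Survey

Tsitsiklis and Van Roy [2] proved convergence of Q-learning with a scalar gain in this setting. Choi and Van Roy [3] used an estimate of $\Sigma^{-1}$ as the gain.

Zap Q-learning is due to Devraj and Meyn [4]. Its convergence for optimal stopping is proved in [1] under a density condition and the assumption of bounded iterates. Nonlinear approximation is treated in [5], where a fixed large ratio appears in a conjecture about constant step-sizes. The case $\kappa=1$ is *stochastic Newton–Raphson*. Its general analysis is described as open in [4], and [6] reports that no theory is available for the corresponding Q-learning algorithm.

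The recent stability theorem of [7] needs an infinite ratio and Lipschitz updates, whereas the Zap matrix update is discontinuous. For linear recursions a large finite ratio suffices, with a threshold given by the eigenvalues of the particular problem; see [8]. We know of no earlier bound on $\kappa^*(\beta)$.

Several of our tools are borrowed. We use the scaling argument of [9] and differential inclusions as in [10]. The upper bound is motivated by the boundedness of $u\mapsto|u|$ on Sobolev spaces of order slightly above one [11]. It uses local affine approximation [12] and locality of energy flux, an idea from fluid mechanics [13]. The positivity in (15) below is a version of an identity for functions with disjoint supports; see [14]. Building an unstable loop from signals and their time shifts is in the spirit of [15], [16].

### D. Contributions

1. A ratio $\kappa\ge\exp(C\sqrt H\log 2H)$ guarantees convergence, without the density and boundedness assumptions of [1].
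2. This is sharp up to the constant in the exponent. For large $H$, every ratio between $1$ and $\exp(c\sqrt H\log H)$ fails in some problem.

Section II describes the algorithm, Section III states the theorem, and Section IV proves it. The supporting proofs are in the Appendix.

## II. Q-learning for Optimal Stopping

### A. Notation

In estimates, $c$ and $C$ denote positive absolute constants that may change from line to line. Put $|\xi|_*^2=\xi^\top\Sigma^{-1}\xi$. A function on $\mathsf X$ is regarded as an element of $L_2(\varpi)$ by evaluating it at $X_1$. A matrix is called negative definite if its symmetric part is.

For measurable $p:\mathsf X^2\to[0,1]$, let

$$A^p=\mathsf E\big[\psi(X_0)\{\beta p(X_0,X_1)\psi(X_1)-\psi(X_0)\}^\top\big].$$

Let $\mathsf A$ be the set of all $A^p$. Let $\mathsf A(\theta)$ be the subset in which $p=1$ on $\{Q^\theta<c_s\}$ and $p=0$ on $\{Q^\theta>c_s\}$. Both sets are compact and convex.

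### B. Zap Q-Learning

Take $\alpha_n=1/n$ and $\gamma_n=\kappa/n$. The algorithm starts at an index $n_0\ge\kappa$ from arbitrary $(\theta_{n_0},\widehat A_{n_0})$:

$$\begin{aligned}
d_{n+1}&=c(X_n)+\beta\min(c_s(X_{n+1}),Q^{\theta_n}(X_{n+1}))-Q^{\theta_n}(X_n),\\
A_{n+1}&=\psi(X_n)\big[\beta\,\mathbb I\{Q^{\theta_n}(X_{n+1})<c_s(X_{n+1})\}\psi(X_{n+1})-\psi(X_n)\big]^\top,\\
\widehat A_{n+1}&=\widehat A_n+\gamma_{n+1}(A_{n+1}-\widehat A_n),\\
\theta_{n+1}&=\theta_n-\alpha_{n+1}\widehat A_{n+1}^\dagger\psi(X_n)d_{n+1}.
\end{aligned}\tag{1}$$

Here $\dagger$ denotes the pseudo-inverse. No projection is used.

### C. Discussion

In the time variable $t=\log n$, the mean flow of (1) is

$$M_t\dot w_t=-f(w_t),\qquad \dot M_t\in\kappa\,(\mathsf A(w_t)-M_t).\tag{2}$$

Solutions are absolutely continuous and satisfy (2) almost everywhere. Formally, $\kappa=\infty$ gives the Newton–Raphson flow of [1], along which $f(w_t)=e^{-t}f(w_0)$.

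When $f$ is smooth, the linearization of (2) at its equilibrium has only the eigenvalues $-1$ and $-\kappa$. Any restriction on $\kappa$ is therefore invisible to local analysis.

## III. Assumptions and Main Results

### A. Preliminaries

For $\xi\in\mathbb R^d$ and $u\in L_2(\varpi)$, define

$$\mathcal J\xi=\psi^\top\Sigma^{-1}\xi,\qquad Wu=\beta\mathcal J\,\mathsf E[\psi(X_0)u].$$

Then $\|\mathcal J\xi\|=|\xi|_*$, and Bessel's inequality gives $\|W\|\le\beta$. Moreover,

$$\mathcal JA^p\theta=W(pQ^\theta)-Q^\theta,\qquad
\mathcal Jf(\theta)=\mathcal J\mathsf E[\psi c]+W\min(c_s,Q^\theta)-Q^\theta.\tag{3}$$

Two facts from [1], [2] follow. First, every $A^p$ is negative definite. Second, $Q^\theta\mapsto Q^\theta+\mathcal Jf(\theta)$ is a $\beta$-contraction. Hence $\theta^*$ exists and is unique, and

$$|f(\theta)|_*\ge(1-\beta)\|Q^\theta-Q^{\theta^*}\|.\tag{4}$$

### B. Assumptions & Main Result

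Throughout, a *problem* is one that satisfies the following.

**Assumption A1:** $\mathbf X$ is uniformly ergodic.

**Assumption A2:** $c$, $c_s$ and $\psi$ are bounded and measurable, and $\Sigma$ is positive definite.

**Theorem III.1.** *There are absolute constants $c_0,C_0,H_0>0$ with the following properties.*

*(i) If $\kappa\ge\exp(C_0\sqrt H\log2H)$, then $\theta_n\to\theta^*$ a.s., for every problem and every initialization. If also $\pi\{Q^{\theta^*}=c_s\}=0$, then $\widehat A_n\to Df(\theta^*)$ a.s.*

*(ii) If $H\ge H_0$ and $1\le\kappa\le\exp(c_0\sqrt H\log H)$, there is a problem with discount factor $\beta$ for which (2) has an exponentially attracting periodic orbit that avoids $\theta^*$. For an open set of initial conditions, the probability that $(\theta_n,\widehat A_n)$ converges to this orbit tends to one as $n_0\to\infty$.*

*Consequently, $\log\kappa^*(\beta)=\Theta(\sqrt H\log H)$ as $\beta\uparrow1$.*

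## IV. Proof of Theorem III.1

### A. Overview of the Proof

Each time a state crosses the stopping boundary, the matrix $M_t$ responds with a delay of order $1/\kappa$. These delays have a lasting effect only if the velocity $\dot w_t$ has appreciable energy at very high frequencies.

The minimum in the Bellman equation moves energy toward high frequencies. At best it loses a fraction of order $\sigma$ in each octave, so a fraction $\kappa^{-\Theta(\sigma)}$ arrives. The delays return this energy to low frequencies, with a gain polynomial in $H$. The two effects balance when $\sigma\log\kappa$ is of order $\log H$.

### B. ODE Analysis

The first lemma connects (1) with (2).

**Lemma IV.1.** *For almost every path of $\mathbf X$, the following hold.*

*(a) Every run of (1) satisfies $\operatorname{dist}(\widehat A_n,\mathsf A)\to0$.*

*(b) Let $n_k\to\infty$, and let $\eta_k\in(0,1]$ converge to $\eta$. Let $(\theta^k,\widehat A^k)$ be runs such that $(\eta_k\theta^k_{n_k},\widehat A^k_{n_k})\to(w_0,M_0)$, with $M_0$ negative definite. Then a subsequence of*

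$$t\mapsto\big(\eta_k\theta^k_{\lfloor n_ke^t\rfloor},\ \widehat A^k_{\lfloor n_ke^t\rfloor}\big)$$

*converges locally uniformly to a solution of (2) for the costs $(\eta c,\eta c_s)$.*

The main estimate concerns scalar functions of time. For $u\in L_2(\mathbb R)$, write $\bar u(t)=h^{-1}\int_t^{t+h}u$. For $k\in\mathbb Z$, let $u_k$ be the part of $u$ with frequencies of modulus in $[2^k,2^{k+1})$.

**Lemma IV.2.** *Let $0<\varepsilon\le h=2^{-j}$. Suppose $\dot z=a+b$, where $a,b\in L_2(\mathbb R)$ have compact support and $ab\ge0$. Suppose that $a(t)=0$ whenever $z>0$ on $[t-\varepsilon,t+\varepsilon]$, and $b(t)=0$ whenever $z<0$ on that interval. Put*

$$\delta=a-\tfrac d{dt}\min(z,0),\qquad e_k=\sigma^2\|a_k\|^2+\|b_k\|^2,\qquad \ell_j=\sum_k2^{-|k-j|/2}e_k.$$

*Then*

$$\langle\bar a,\bar b\rangle\le\frac C\sigma\Big(\ell_j+\frac\varepsilon h\|\dot z\|^2\Big),\qquad
\|\bar\delta\|^2+2\langle\bar a,\bar b\rangle\le\frac C{\sigma^2}\Big(\ell_j+\frac\varepsilon h\|\dot z\|^2\Big).\tag{5}$$

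This yields a dimension-free comparison with the Newton–Raphson flow.

**Proposition IV.3.** *Let $\kappa\ge1$ and $t_0=1/(4H)$. Every solution of (2) with $M_0\in\mathsf A$ satisfies*

$$|f(w_t)-e^{-t}f(w_0)|_*\le CH^{5/4}\kappa^{-c\sigma}|f(w_0)|_*,\qquad 0\le t\le t_0.$$

*Proof of Theorem III.1 (i).* Choose $C_0$ so that $CH^{5/4}\kappa^{-c\sigma}\le t_0/4$. The proposition holds for all costs, including scaled ones. Apply Lemma IV.1 along arbitrary subsequences, with scale factors $1/(1+|\theta_n|)$. Uniformly in $t\le t_0$, this gives

$$|f(\theta_{\lfloor ne^t\rfloor})|_*\le(e^{-t}+t_0/4)\,|f(\theta_n)|_*+o(1)(1+|\theta_n|).$$

By (4), $1+|\theta_n|=O(1+|f(\theta_n)|_*)$. Since $e^{-t_0}+t_0/4<1$, iteration gives $f(\theta_n)\to0$, and hence $\theta_n\to\theta^*$.

If there are no ties, then $\mathsf A(\theta^*)=\{Df(\theta^*)\}$. Lemma IV.1 (b) with $\eta_k=1$ shows that $L=\limsup\|\widehat A_n-Df(\theta^*)\|$ satisfies $L\le e^{-\kappa}L$. Thus $L=0$. ∎

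### C. Periodic Orbits

Assume $\sigma\le1/4$, and fix a base frequency $\omega>0$. A *signal* is a pair $(z,s)$ of functions of period $2\pi/\omega$. Here $z$ is smooth, and $s$ is a $\{0,1\}$-valued step function with $s=1$ on $\{z<0\}$ and $s=0$ on $\{z>0\}$. It represents a candidate trajectory of $Q^{w_t}-c_s$ at one state.

Let $p$ be the periodic solution of $\dot p=\kappa(s-p)$, and put

$$v=\dot z,\qquad\delta=(p-s)v,\qquad q=(1-p)v+z^+.$$

For $n\in\{\omega,2\omega,\dots\}$, let $\hat u(n)=\int u(t)e^{-int}dt$, integrated over one period. Define

$$\Delta(n)=-\frac{in}{1+in}\hat q(n)=-in\widehat{z^+}(n)+\frac{in}{1+in}\hat\delta(n).\tag{6}$$

The *balance* of the signal at frequency $n$ is

$$\mathcal N(n)=\max_{y\in\mathbb C}\big\{\operatorname{Re}(\bar y\Delta)-2\sigma|y\Delta|-3\sigma^2|y|^2-2|y-\hat v|^2\big\},\tag{7}$$

where a bar now denotes conjugation. The choices $y=0$ and $y=\Delta/20$ give

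$$\mathcal N\ge-2|\hat v|^2,\qquad\mathcal N\ge|\Delta|^2/80-4|\hat v|^2.\tag{8}$$

Call a finite, positively weighted family of signals *self-sustaining* if, for some $N\ge2$:

- each $z$ is a trigonometric polynomial with frequencies at most $N\omega$, and all its zeros are simple;
- the weighted sum of the balances is positive at $n=\omega,\dots,N\omega$.

**Lemma IV.4.** *If $\sigma$ is sufficiently small and $1\le\kappa\le\sigma^{-c/\sigma}$, a self-sustaining family exists.*

**Lemma IV.5.** *Given a self-sustaining family, there is a problem with discount factor $\beta$ for which (2) has an exponentially attracting periodic orbit avoiding $\theta^*$. Near this orbit, (2) is a smooth ODE.*

*Proof of Theorem III.1 (ii).* The two lemmas supply the problem and the orbit. Choose $r_0,t_1>0$ so that any solution starting at distance $r\le r_0$ from the orbit has $M_0$ negative definite, stays within $O(r)$, and is within $r/2$ at time $t_1$.

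Let $r_n$ be the distance of $(\theta_n,\widehat A_n)$ from the orbit. By Lemma IV.1 (b), uniformly over all runs with $r_n\le r_0$,

$$r_{\lfloor ne^{t_1}\rfloor}\le r_n/2+o(1),$$

and the intermediate distances are $O(r_n)+o(1)$. So, for almost every path of $\mathbf X$, every run started within $r_0$ at a sufficiently late index converges to the orbit. ∎

## V. Conclusion

Zap Q-learning for optimal stopping does not need two time-scales. The worst-case price of using one is a step-size ratio that grows faster than any power of the horizon.

We have not optimized $c_0$ and $C_0$, and the lower bound uses bases of very large dimension. The critical ratio for a fixed dimension remains undetermined. In the absence of ties, part (i) shows that the gain converges to the variance-optimal gain of [1], but we do not prove a central limit theorem.

## References

[1] S. Chen, A. M. Devraj, A. Bušić and S. Meyn, "Zap Q-learning for optimal stopping time problems," arXiv:1904.11538.

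[2] J. N. Tsitsiklis and B. Van Roy, "Optimal stopping of Markov processes," *IEEE Trans. Automat. Control* 44, 1999.

[3] D. Choi and B. Van Roy, "A generalized Kalman filter for fixed point approximation and efficient temporal-difference learning," *Discrete Event Dyn. Syst.* 16, 2006.

[4] A. M. Devraj and S. P. Meyn, "Fastest convergence for Q-learning," arXiv:1707.03770.

[5] S. Chen, A. M. Devraj, F. Lu, A. Bušić and S. Meyn, "Zap Q-learning with nonlinear function approximation," *NeurIPS*, 2020.

[6] S. Meyn, "Stability of Q-learning through design and optimism," arXiv:2307.02632.

[7] V. Mahadevan, C. Chen, S. D. Liu and S. Zhang, "Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning," arXiv:2605.31172.

[8] S. U. Haque, S. Khodadadian and S. T. Maguluri, "Tight finite time bounds of two-time-scale linear stochastic approximation with Markovian noise," arXiv:2401.00364.

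[9] V. S. Borkar and S. P. Meyn, "The O.D.E. method for convergence of stochastic approximation and reinforcement learning," *SIAM J. Control Optim.* 38, 2000.

[10] M. Benaïm, J. Hofbauer and S. Sorin, "Stochastic approximations and differential inclusions," *SIAM J. Control Optim.* 44, 2005.

[11] G. Bourdaud and Y. Meyer, "Fonctions qui opèrent sur les espaces de Sobolev," *J. Funct. Anal.* 97, 1991.

[12] J. R. Dorronsoro, "A characterization of potential spaces," *Proc. Amer. Math. Soc.* 95, 1985.

[13] A. Cheskidov, P. Constantin, S. Friedlander and R. Shvydkoy, "Energy conservation and Onsager's conjecture for the Euler equations," *Nonlinearity* 21, 2008.

[14] R. Musina and A. I. Nazarov, "A note on truncations in fractional Sobolev spaces," arXiv:1701.04425.

[15] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Systems Estim. Control* 3, 1993.

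[16] P. Seiler and J. Carrasco, "Construction of periodic counterexamples to the discrete-time Kalman conjecture," arXiv:2009.02468.

## Appendix

### Proof of Lemma IV.1

For bounded measurable $h$, the law of large numbers and partial summation give, almost surely,

$$\sum_{ne^a<i\le ne^b}h(X_{i-1},X_i)/i\to(b-a)\varpi(h)\qquad\text{for all }a<b.$$

We apply this to two countable families, defined using the costs $(\eta c,\eta c_s)$:

- the update vectors $\psi(X_0)d_1$ at rational points $(\theta,\eta)$;
- the functions $h_{K,U}=\sup_{(\theta,\eta)\in U}\langle K,A_1\rangle$, where $K$ is a rational matrix and $U$ is a rational ball or the whole space.

Note that $(\eta_k\theta^k,\widehat A^k)$ obeys (1) with the costs scaled by $\eta_k$.

The matrices $\widehat A^k_n$ are bounded and have increments $O(1/n)$. By Arzelà–Ascoli, they have a Lipschitz subsequential limit $M_t$. If $(\eta_k\theta^k,\eta_k)$ stays in $U$ during $[a,b]$, then

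$$\Big\langle K,\ M_b-M_a+\kappa\int_a^bM_t\,dt\Big\rangle\le\kappa(b-a)\varpi(h_{K,U}).\tag{9}$$

Taking $U$ to be the whole space gives $\dot M_t\in\kappa(\mathsf A-M_t)$. Therefore

$$M_t\in e^{-\kappa t}M_0+(1-e^{-\kappa t})\mathsf A.$$

So far nothing has been required of $w_0$ or $M_0$. For a single run, it follows that $L=\limsup\operatorname{dist}(\widehat A_n,\mathsf A)$ satisfies $L\le e^{-\kappa}L$. This proves (a).

In (b), $M_t$ is negative definite for all $t$. The inverse gains are thus bounded on compact time intervals, for large $k$. By Gronwall's inequality the scaled parameters are bounded there, with increments $O(1/n)$, and have a subsequential limit $w_t$. The update vector is uniformly Lipschitz in $(\theta,\eta)$. Freezing the parameter and gain on short intervals and using the first family gives $M_t\dot w_t=-f(w_t)$.

Finally, let $U$ shrink to $(w_t,\eta)$. Away from ties the indicator in $A_1$ is eventually constant on $U$. By Fatou's lemma, $\limsup\varpi(h_{K,U})$ is at most the support function of $\mathsf A(w_t)$ at $K$. Thus (9) gives the inclusion in (2). ∎

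### Proof of Lemma IV.2

Let $I_t=[t-4h,t+4h]$. With $J$ ranging over subintervals of $I_t$, define

$$\Omega_u(t)=\frac1h\min_{\lambda\in\mathbb R}\sup_J\Big|\int_J(u-\lambda)\Big|,\qquad
\rho(t)=\frac1h\Big(2\varepsilon\int_{I_t}\dot z^2\Big)^{1/2}.$$

Let $\lambda_u$ be a minimizer. Put $\Omega'=\Omega_b+\rho$ and $\Omega=\Omega_a+\Omega'$.

If $z>0$ in the interior of $J$, then $a$ vanishes on $J$ except within $\varepsilon$ of its endpoints. Hence $\int_J|a|\le h\rho$. Likewise $\int_J|b|\le h\rho$ if $z<0$ there.

Write $m=\min(z,0)$ and $b^0=\frac d{dt}z^+$, so that $\delta=a-\dot m=b^0-b$. A change of variable gives

$$\langle\bar a,\bar b\rangle=\int\Big(\bar b(t)\bar\delta(t)+\frac{m(t)}h\,[\bar b(t-h)-\bar b(t)]\Big)dt.\tag{10}$$

*Pointwise bounds.* If $z$ has no zero in $[t-2h,t+2h]$, then $\bar\delta(t)$, $\bar a(t)\bar b(t)$ and the integrand in (10) all vanish.

Suppose instead that there is such a zero $t_*$, and put $\lambda=\lambda_a+\lambda_b$. On $I_t$ we have $|z(t')-\lambda(t'-t_*)|\le h\Omega$. If $|\lambda|>\Omega$, then $z$ has opposite strict signs on $[t_*-2h,t_*-h]$ and $[t_*+h,t_*+2h]$. This forces $|\lambda_a|\le\Omega_a+\rho$ and $|\lambda_b|\le\Omega_b+\rho$. In every case, then, $|\lambda|\le2\Omega$.

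It follows that $|z|\le7h\Omega$ on $[t-h,t+h]$, and so

$$|\bar a-\bar\delta|\le7\Omega,\qquad|\bar b^0|=|\bar b+\bar\delta|\le7\Omega.$$

Consequently,

$$\bar\delta^2+2\bar a\bar b=(\bar a-\bar\delta)^2+(\bar b+\bar\delta)^2-(\bar a-\bar b-\bar\delta)^2\le98\,\Omega^2.\tag{11}$$

The second term in (10) is at most $14\Omega\Omega_b$. For the first, we claim that

$$\min(\bar b,0)-2\Omega'\le\bar b^0\le\max(\bar b,0)+2\Omega'.$$

The upper bound is trivial if $z(t+h)\le0$. Otherwise, let $J$ be the longest subinterval of $[t,t+h]$ that ends at $t+h$ and has $z>0$ in its interior. Then

$$h\bar b^0\le\int_J(a+b)\le h\rho+\lambda_b|J|+h\Omega_b,$$

and $\lambda_b\le\bar b+\Omega_b$. The lower bound follows in the same way from the left endpoint.

If $\bar b\bar\delta>0$, the claim gives $|\bar\delta|\le2\Omega'$, while $|\bar b|\le|\bar b^0|\le7\Omega$. Hence

$$\langle\bar a,\bar b\rangle\le28\int\Omega\Omega'\le\frac C\sigma\int(\sigma^2\Omega_a^2+\Omega_b^2+\rho^2).\tag{12}$$

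*Frequency bounds.* For $k\le j$ we have $\Omega_{u_k}\le8\int_{I_t}|\dot u_k|$, and so $\|\Omega_{u_k}\|\le C2^{k-j}\|u_k\|$.

For $k>j$, let $U$ be the square-integrable primitive of $u_k$, so that $\|U\|\le2^{-k}\|u_k\|$. We have

$$\Omega_{u_k}\le\frac2h\sup_{I_t}|U|,\qquad\sup_{I_t}U^2\le\frac1{8h}\int_{I_t}U^2+2\int_{I_t}|Uu_k|.$$

Integration in $t$ gives $\|\Omega_{u_k}\|\le C2^{(j-k)/2}\|u_k\|$.

Since $\Omega_u$ is subadditive in $u$, Cauchy–Schwarz yields

$$\|\Omega_u\|^2\le C\sum_k2^{-|k-j|/2}\|u_k\|^2.$$

Also $\|\rho\|^2=16\varepsilon h^{-1}\|\dot z\|^2$. Substituting in (11) and (12) proves (5). ∎

### Proof of Proposition IV.3

Put $z_t=Q^{w_t}-c_s$, $v_t=\dot z_t$ and $g_t=\mathcal Jf(w_t)$. By measurable selection, $M_t=A^{p_t}$, where $\dot p=\kappa(s-p)$. Here $s$ takes values in $[0,1]$, equals $1$ on $\{z<0\}$, and equals $0$ on $\{z>0\}$.

Since $\frac d{dt}\min(z,0)=sv$ almost everywhere, (3) gives

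$$v=g+W(pv),\qquad\dot g=W(sv)-v=-g-W((p-s)v).\tag{13}$$

Thus $\|v_t\|\le H\|g_t\|$ and $\|\dot g_t\|\le2H\|g_t\|$. The case $g_0=0$ is trivial, so scale to $\|g_0\|=1$. On $[0,t_0]$ we then have $\|g_t\|\le2$ and $\|v_t\|\le2H$.

Extend $z$ by constants outside $[0,t_0]$. Norms of functions of time are now taken in $L_2(dt\times\varpi)$. In particular, $\|v\|^2\le H$.

*Truncating the memory.* Let $\varepsilon=\kappa^{-1/2}$. Set $\tilde p_t=1$ where $z<0$ throughout $[t-\varepsilon,t+\varepsilon]$, and $\tilde p_t=0$ where $z>0$ throughout that interval. Elsewhere set $\tilde p_t=p_t$. For $t\in[\varepsilon,t_0]$ we have $|p_t-\tilde p_t|\le e^{-\kappa\varepsilon}$. Therefore

$$\|(p-\tilde p)v\|^2\le4H^2\varepsilon+He^{-2\kappa\varepsilon}\le5H^2\varepsilon.$$

Lemma IV.2 applies to $a=\tilde pv$ and $b=v-a$ at almost every point of $\mathsf X^2$. We integrate it with respect to $\varpi$ and keep its notation.

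*An energy inequality.* Let $J$ be the largest integer with $4^J\le1/\varepsilon$. For $0\le j\le J$ and $h=2^{-j}$, we have $\varepsilon\le h^2$. Consider the Hilbert seminorm

$$[u]^2=\|u\|^2-\|\bar u\|^2=\frac1{2h^2}\int_0^h\!\!\int_0^h\|u(\cdot+t)-u(\cdot+t')\|^2\,dt\,dt'.$$

By Plancherel, $[u]^2\ge c\sum_{k\ge j}\|u_k\|^2$.

By (13), $v=Wa+q$ with $q=g\,\mathbb I_{[0,t_0]}+W((p-\tilde p)v)$. The first term of $q$ has total variation at most $4$. Hence $[q]\le C(\sqrt h+H\sqrt\varepsilon)\le CH\sqrt h$.

From $[v]\le\beta[a]+[q]$ we get $[v]^2\le\beta^2[a]^2+2[v][q]$. Expanding $v=a+b$ and using $\langle a,b\rangle\ge0$ gives

$$\sigma^2[a]^2+[b]^2\le2\langle\bar a,\bar b\rangle+CH^{3/2}\sqrt h.\tag{14}$$

Together with (5), this shows that

$$\sum_{k\ge j}e_k\le C\sigma^{-1}\ell_j+CH^{3/2}2^{-\max(j,0)/2}\qquad(j\le J).$$

For $j<0$ the inequality holds simply because $\sum_ke_k\le H$.

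*Summing over scales.* For $0<\varrho\le1/4$, put

$$\mathcal E=\sum_k2^{\varrho\min(k,J)}e_k<\infty.$$

Multiply the last inequality by $\varrho2^{\varrho j}$ and sum over $j\le J$. The left side is at least $\mathcal E$. On the right, use $j\le\min(k,J)+|k-j|$. The result is

$$\mathcal E\le C(\varrho/\sigma)\mathcal E+CH^{3/2}.$$

With $\varrho=c\sigma$ we obtain $\mathcal E\le CH^{3/2}$, and hence $\ell_J\le CH^{3/2}2^{-\varrho J}$.

Take $h=2^{-J}$. The second bound in (5), with the lower bound on $\langle\bar a,\bar b\rangle$ from (14), gives

$$\|\bar\delta\|^2\le CH^{5/2}2^{-\varrho J}.$$

Finally, fix $t\le t_0$ and let $\phi(t')=e^{t'-t}\mathbb I_{[0,t]}(t')$. By (13),

$$g_t-e^{-t}g_0=-W\int\phi\,\big(\delta+(p-\tilde p)v\big)\,dt'.$$

Translation by at most $h$ changes $\phi$ by $O(\sqrt h)$ in $L_2$, and $\|\delta\|^2\le H$. The right side therefore has norm at most

$$\|\bar\delta\|+C\sqrt{Hh}+CH\sqrt\varepsilon.$$

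Since $2^J\ge\kappa^{1/4}/2$, the proposition follows. ∎

### Proof of Lemma IV.4

**The range $1\le\kappa\le1/\sigma$.** One signal suffices. Take $\omega=1/2$, $N=2$ and $z=\cos\omega t-\cos\omega\tau$, with $\tau$ small. Then $1-p$ is the periodization of $\mathbb I_{[-\tau,\tau]}*\kappa e^{-\kappa t}\mathbb I_{t>0}$. For $n\in\{\omega,2\omega\}$ this gives

$$\hat q(n)=2\tau\int_0^\infty\kappa e^{-(\kappa+in)t}v(t)\,dt+O(\tau^3)=-\frac{2\tau\kappa\omega^2}{(\kappa+in)^2+\omega^2}+O(\tau^3).$$

Let $\tau$ be a small absolute multiple of $\kappa^{-1/2}$. Then $\Delta(2\omega)\ne0=\hat v(2\omega)$, so $\mathcal N(2\omega)>0$ by (8).

At $n=\omega$ we have $\hat v=i\pi$ and

$$\overline{\hat v}\Delta=\frac{2\pi\tau\omega^3}{\kappa-2\omega^2+i\omega(\kappa+2)}+O(\tau^3).$$

The choice $y=\hat v$ gives $\mathcal N(\omega)\ge c\kappa^{-3/2}-C\sigma^2$, which is positive for small $\sigma$.

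**The range $\kappa\ge1/\sigma$.** Take $\omega=1$, and specify signals on $[-\pi,\pi]$. Call a sequence *attainable* if it is bounded above by a nonnegative combination of balances. Integration over the one-parameter family of Step 3 is allowed. Put

$$T(n)=\frac1{n^2}\min\Big(1,\frac{\kappa^2}{n^2}\Big),\qquad
U_r(n)=\begin{cases}n^2/r^4,&n\le r,\\T(n),&n>r.\end{cases}$$

Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and is positive exactly on $(-2,2)$.

*Step 1: a single crossing.* Let $z=t\chi(t/h)$ and $s=\mathbb I_{t<0}$, with $1/\kappa\le h\le1$. The function $p-s$ decays at rate $\kappa$ between switches and jumps by $1$ at $0$. Also, $v=1$ near $0$ and $v=0$ near $\pi$. Repeated integration by parts gives, up to errors $O(h(nh)^{-4})$,

$$\hat v=0,\qquad in\widehat{z^+}=\frac1{in},\qquad\hat\delta=\frac1{\kappa+in}.$$

By (6), the main term of $\Delta$ has modulus

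$$\frac{|\kappa+in(1+\kappa)|}{n\,|1+in|\,|\kappa+in|}\ge\frac\kappa{n|\kappa+in|}\ge\sqrt{T(n)/2}.$$

For $nh\ge1$ the errors are $O((nh)^{-2}\sqrt T)$. For every $n$ we have $|\hat v|\le Cnh^2$. By (8), there is an absolute $R\ge2$ such that, for $R\le r\le\kappa$ and $h=R/r$,

$$\mathcal N\ge(c\,\mathbb I_{n>r}-C\,\mathbb I_{n\le r})U_r,\qquad|\hat v|^2\le CU_r.$$

*Step 2: a shifted cosine.* Let $z=\cos t-\cos\vartheta$, where $\pi/\vartheta$ is a fixed odd integer larger than $4R$. Then $\widehat{z^+}(n)\ge c$ for $n\le R$, and $|\hat\delta|\le2/\kappa$. By (8),

$$\mathcal N(1)\ge-C,\qquad\mathcal N(n)\ge c\quad(2\le n\le R),\qquad\mathcal N(n)\ge0\quad(n>R).$$

Adding a small multiple of Step 1 with $r=R$ shows that $cT-\mathbb I_{n=1}$ is attainable.

We also record the tail of this signal. Its function $q$ is continuous and piecewise smooth, and $\dot q$ jumps by $(\kappa+1)\sin\vartheta$ at each of $\pm\vartheta$. Since $|\cos n\vartheta|\ge\sin(\vartheta/2)$, it follows that $\liminf n^4\mathcal N(n)>0$.

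*Step 3: transport to high frequencies.* For a small absolute $\varepsilon$, chosen below, set

$$h_0=\frac{2\log(1/\sigma)}\kappa,\qquad r=\frac\varepsilon{h_0}.$$

For small $\sigma$ we have $R\le r\le1/h_0\le\kappa$.

Fix a smooth nonzero $\phi\ge0$ supported in $[1,2]$, with Fourier transform $\hat\phi$. For $h_0\le h\le1$, take

$$z=h[\sigma\phi(t/h)-\phi(-t/h)],\qquad s=\mathbb I_{t<0}.$$

On the support of $z$ we have $|p-s|\le e^{-\kappa h}\le\sigma^2$. With $x=nh$,

$$\hat v=ihx\big(\sigma\hat\phi(x)-\overline{\hat\phi(x)}\big),\qquad\Delta=-i\sigma hx\hat\phi(x)+O(\sigma^2h).$$

The choice $y=\hat v$ gives

$$\frac{\mathcal N(n)}{\sigma h^2}\ge F(x)-C\sigma(1+x)^{-8},\qquad F(x)=x^2\operatorname{Re}\big(\hat\phi(x)^2\big).$$

Here $|F(x)|\le Cx^2(1+x)^{-10}$.

Write $x^4/(x^2+m^2)=x^2-m^2+m^4/(x^2+m^2)$. The polynomial part integrates to zero against $\hat\phi^2$, because $\phi*\phi$ vanishes near $0$. Hence

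$$D(m):=\int_0^\infty\frac{F(x)x^2}{x^2+m^2}\,dx=\frac\pi2m^3\int(\phi*\phi)(t)e^{-mt}dt\ge c\,m^3e^{-4m}.\tag{15}$$

For $0<\varrho\le1$, let $\nu$ have an atom of mass $r^{-\varrho}$ at $1/r$ and density $\varrho u^{\varrho-1}$ on $(1/r,\infty)$. Since $\nu[0,u]\le u^\varrho$,

$$\rho(h):=\int\frac{h^2}{h^2+u^2}\,\nu(du)\le\min(3h^\varrho,\ 2r^{2-\varrho}h^2).$$

Integrate the balances over $[h_0,1]$ with weight $\rho(h)/(\sigma h^2)$, and call the result $\mathcal N_*$. By (15),

$$\int_0^\infty\rho(h)F(nh)\,dh=\frac1n\int D(nu)\,\nu(du)\ge c\big(\varrho n^{-1-\varrho}+r^{1-\varrho}U_r(n)\big)\mathbb I_{n\le r}.$$

The two terms come from $u\in(1/n,2/n]$ and from the atom. To bound $\mathcal N_*$ from below, we subtract three errors:

- $C\sigma\min(n^{-1-\varrho},r^{2-\varrho}n^{-3})$, for the term $C\sigma(1+x)^{-8}$;
- $Cn^{-8}$, for the omitted range $h>1$;
- $Cr^{2-\varrho}n^2h_0^5$, for the omitted range $h<h_0$.

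For $n>1/h_0$ we use instead the direct bound

$$\mathcal N_*\ge-Cr^{2-\varrho}\int_{h_0}^\infty h^2(nh)^{-8}dh\ge-C\varepsilon r^{1-\varrho}T(n).$$

Choose $\varrho=C_1\sigma$, with $C_1$ large enough to absorb the first error when $n\le r$. For small $\varepsilon$ we obtain

$$\mathcal N_*\ge r^{1-\varrho}\big(c\,\mathbb I_{n\le r}-C(\varepsilon+\sigma)\mathbb I_{n>r}\big)U_r-CT.$$

Add Step 1, weighted by a small absolute multiple of $r^{1-\varrho}$, and then fix $\varepsilon$ small. It follows that

$$c\,r^{1-\varrho}U_r-T\quad\text{is attainable.}\tag{16}$$

*Step 4: return to low frequencies.* Let $\tau$ be a small absolute constant, and take $\sigma$ small after fixing $\tau$. Until the last display of this step, constants do not depend on $\tau$. Put

$$\zeta(t)=\Gamma(\cos t-1)(1-\chi(t/\tau)),$$

with $\Gamma>0$ chosen below. Then $\zeta\le0$ and $\zeta=0$ on $[-\tau,\tau]$. Its Fourier coefficients are real, and

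$$\hat\zeta(n)=\Gamma\big(\pi\,\mathbb I_{n=1}+O(\tau^3(1+n\tau)^{-8})\big).$$

Let $h=R/r$. Form $z$ by adding to $\zeta$ a total of $\lfloor\tau^2/(4h)\rfloor$ non-overlapping translates of $t\chi(t/h)$. Place them inside $[0,\tau^2]$ and give them independent uniform signs. Take $s=\mathbb I_{z\le0}$.

The function $e=(p-s)z$ is continuous and nonnegative, and $\delta=\dot e+\kappa e$. Put $L=\kappa\int_0^{\tau^2}e$. At time $t\in(0,h)$ after the center of any pulse, $e$ is at least $\frac12t\exp(-\kappa t)$. Thus, for every choice of signs,

$$L\ge L_0:=c\tau^2r/\kappa.$$

Set $\Gamma=\tau L_0/\sigma^2$. Outside $[0,\tau^2]$ we have $e\le2\Gamma\exp(-\kappa\tau/2)$. By (6),

$$\begin{aligned}
\frac{\Delta(n)}{in}&=\frac{\kappa+in}{1+in}\hat e-\widehat{z^+}\\
&=\frac L{1+in}+O\big(L\tau^2+L/\kappa+h+\kappa\Gamma\exp(-\kappa\tau/2)\big)\\
&=\frac L{1+in}+O(L\tau^2).
\end{aligned}$$

The last line uses $\kappa\ge1/\sigma$, and the fact that $r^2/\kappa\to\infty$ uniformly as $\sigma\to0$.

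Take $y=in\hat\zeta(n)$. Then

$$\operatorname{Re}(\bar y\Delta)-2\sigma|y\Delta|\ge L\hat\zeta\,\frac{n^2}{1+n^2}-CL|\hat\zeta|n^2\tau^2\ge\Gamma L(\mathbb I_{n=1}-C\tau T).$$

Here we used $\tau^3(1+n\tau)^{-6}\le\tau T(n)$, which holds because $\kappa\tau\ge1$.

Next, $3\sigma^2|y|^2\le C\sigma^2\Gamma^2T\le C\tau\Gamma LT$. By Step 1 and orthogonality of the signs, $\mathsf E|y-\hat v|^2\le CrU_r$. Therefore

$$\mathsf E\mathcal N\ge\Gamma\,\mathsf E[L]\,(\mathbb I_{n=1}-C\tau T)-CrU_r.$$

Add $\Gamma\mathsf E[L]$ times the attainable sequence of Step 2, and fix $\tau$ small. Since $\Gamma L\ge\tau L_0^2/\sigma^2$ and $r/\kappa=\varepsilon/(2\log(1/\sigma))$,

$$\frac c{\sigma^2\log^2(1/\sigma)}\,T-rU_r\quad\text{is attainable.}\tag{17}$$

*Step 5: closing the loop.* Suppose $\kappa\le\sigma^{-1/(C_1\sigma)}$, so that $r^\varrho\le1/\sigma$. Add to (17) the multiple of (16) that cancels $rU_r$. For small $\sigma$, the result is a positive multiple of $T$. The total balance is thus positive at every $n$.

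It remains to obtain a finite family of trigonometric polynomials. Leave the cosine of Step 2 unchanged, and make three successive approximations:

1. Replace the integral over $h$ by a Riemann sum.
2. Replace each $z$ by $z+\eta z_0$, where $\eta>0$ is small and $z_0$ is smooth, has simple zeros, and satisfies $s=\mathbb I_{z_0<0}$ a.e. The new function has only simple zeros.
3. Truncate the Fourier series at a high degree $N$.

Throughout, the weighted sum of $|\hat v(n)|^2$ is uniformly $O(n^{-6})$. By (8) and the tail estimate in Step 2, the total balance stays positive beyond some $n_1$ that is independent of the approximations. For $n\le n_1$ it stays positive by continuity. ∎

### Proof of Lemma IV.5

The parameter space is $\mathbb C^N\times\mathbb R^m$, with its real inner product. The complex coordinates $\theta(n)$ are indexed by $n=\omega,\dots,N\omega$ and have unit vectors $\mathsf e_n$. The real coordinates $\eta_j$, with unit vectors $\mathsf a_j$, are auxiliary and will be used for stabilization.

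Let $R_\varphi=e^{\varphi\mathcal G}$ multiply $\theta(n)$ by $e^{in\varphi}$ and fix each $\eta_j$. Put $\theta^\circ=\sum_n\mathsf e_n$ and $\mathsf t=\mathcal G\theta^\circ$. The orbit will be $w_t=R_t\theta^\circ$.

*Step 1: components.* We first build a reducible chain from finitely many weighted components. Circles are parameterized by $\varphi$ modulo $2\pi/\omega$ and carry uniform measure. A state is *passive* if its stopping cost is so large that it never stops for parameters near the orbit. Running costs vanish except in (c).

(a) A *pair* $(u,\ell,k)$ consists of a passive circle with features $R_\varphi u$, and a circle with features $R_\varphi\ell$ and stopping cost $k$. The chain alternates between the two states with the same $\varphi$. The pair contributes to $f$ the average over $\varphi$ of

$$R_\varphi u\,\big[\beta\min(R_\varphi\ell\cdot\theta,k)-R_\varphi u\cdot\theta\big]+R_\varphi\ell\,\big[\beta R_\varphi u\cdot\theta-R_\varphi\ell\cdot\theta\big].$$

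(b) Take a passive circle with features $R_\varphi\mathsf e_n$, on which the chain moves by a fixed rotation. It contributes $-\mu_n\theta(n)$ to coordinate $n$. Here $\mu_n$ is any positive multiple of any $1-\beta e^{i\alpha}$, so it can be any point of the open sector $\sigma|\operatorname{Im}\mu|<\beta\operatorname{Re}\mu$.

(c) Take a passive absorbing point with feature $\mathsf a_j$. It contributes $k_j-\mu_j'\eta_j$ to that coordinate, with $k_j\in\mathbb R$ and $\mu_j'>0$ arbitrary.

Normalizing the weights multiplies $f$ and $M$ by the same constant, so it may be ignored. The resulting $f$ commutes with $R_\varphi$. In every pair used below, the zeros of $\varphi\mapsto R_\varphi\ell\cdot\theta^\circ-k$ are simple. Hence, near the orbit, $f$ is smooth and ties have measure zero.

Put $M^\circ=\int_0^\infty\kappa e^{-\kappa t}Df(R_{-t}\theta^\circ)\,dt$. Then $(R_t\theta^\circ,R_tM^\circ R_{-t})$ solves (2) exactly when

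$$M^\circ\mathsf t+f(\theta^\circ)=0.\tag{18}$$

*Step 2: existence of the orbit.* For each signal, let $y(n)$ be a maximizer in (7). Let $\zeta$ be the zero-mean trigonometric polynomial with $in\hat\zeta(n)=y(n)$ for $n\le N\omega$ and no higher frequencies. Include, with the weight of the signal, the pair determined by

$$R_{-\varphi}\ell\cdot\theta^\circ-k=z(\varphi),\qquad R_{-\varphi}u\cdot\theta^\circ=\zeta(\varphi).$$

Since $pv+\min(z,0)=v+z-q$, this pair contributes $\frac{\omega^2}{2\pi^2n^2}(1+in)\Lambda$ to coordinate $n$ of (18), where

$$\begin{aligned}
\Lambda&=\bar y\,(\beta(\hat v+\Delta)-y)+\overline{\hat v}\,(\beta y-\hat v)\\
&=\beta\bar y\Delta-\beta|y-\hat v|^2-(1-\beta)(|y|^2+|\hat v|^2).
\end{aligned}$$

We have $1-\beta\le\beta\sigma^2$ and $|\hat v|^2\le2|y|^2+2|y-\hat v|^2$. Hence

$$\operatorname{Re}\Lambda-2\sigma|\operatorname{Im}\Lambda|\ge\beta\mathcal N.$$

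The weighted sum of the $\Lambda$'s therefore lies in the open sector of (b). A component (b) contributes $-(1+in)\mu_n$ to (18), so it can cancel this sum. This gives (18). Each coordinate has a component (b) or (c), so $\Sigma$ is positive definite.

*Step 3: freedom in the second derivative.* In the frame rotating with $R_t$, the linearization of (2) is

$$\begin{aligned}
&M^\circ(\dot\xi+\mathcal G\xi)+Df(\theta^\circ)\xi+E\mathsf t=0,\\
&\dot E=E\mathcal G-\mathcal GE-\kappa E+\kappa D^2f(\theta^\circ)[\xi,\cdot].
\end{aligned}\tag{19}$$

Rotation of the orbit gives a null vector of (19), with $\xi=\mathsf t$. The orbit is hyperbolic and attracting if the quotient of (19) by this vector is stable. That condition is open in $(Df(\theta^\circ),D^2f(\theta^\circ))$.

Let $B$ be any vector-valued symmetric bilinear form with $B[\mathsf t,\cdot]=0$. We claim that $B$ can be added to $D^2f(\theta^\circ)$ while preserving (18), up to arbitrarily small errors in both derivatives.

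Take $\ell\perp\mathsf t$ close to $\mathsf e_\omega$. Then $\varphi\mapsto R_\varphi\ell\cdot\theta^\circ$ has a unique, nondegenerate maximum at $0$. Add the pair $(u,\ell,\ell\cdot\theta^\circ-\varepsilon^2)$ with weight $\varepsilon$. It changes $f$ and $Df$ by $O(\varepsilon)$. Its contribution to $D^2f(\theta^\circ)$ is a sum over two crossing points:

$$-\frac{\varepsilon\beta\omega}{2\pi}\sum_\varphi\frac{R_\varphi u\;(R_\varphi\ell\otimes R_\varphi\ell)}{|\partial_\varphi(R_\varphi\ell\cdot\theta^\circ)|}.$$

The denominators are asymptotic to a constant times $\varepsilon$. So the expression converges to a nonzero multiple of $u\,(\ell\otimes\ell)$. As $u$ is arbitrary and $\ell$ ranges over an open subset of $\mathsf t^\perp$, finite sums of these limits give every $B$. The $O(\varepsilon)$ error in (18) is removed by $O(\varepsilon)$ changes in the $\mu_n$ and $k_j$. This proves the claim.

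It remains to find a stabilizing $B$. Adding $B$ adds to $E\mathsf t$ the forcing term

$$\int_0^\infty\kappa e^{-\kappa t'}R_{-t'}B[\xi(t-t'),R_{t'}\mathsf t]\,dt'.\tag{20}$$

The equation for $E$ is a stable filter. So the eigenvalues of (19) in the closed right half-plane depend on $B$ only through the transfer function of (20). We write $\lambda$ for the Laplace variable and $\mu=\lambda+\kappa$.

With one exception below, each auxiliary coordinate has $f_j=-\eta_j$. It then responds to forcing with transfer function $1/(\lambda+1)$.

*Step 4: filters and actuators.* Take $B=u\,(\mathsf a_j\otimes\ell+\ell\otimes\mathsf a_j)$, with $\ell\in\mathbb C^N$ and $\ell\perp\mathsf t$. Since $R_t\mathsf t$ has no auxiliary part, (20) is the convolution of $\eta_j$ with

$$\kappa e^{-\kappa t}(\ell\cdot R_t\mathsf t)\,R_{-t}u.$$

The factor $\ell\cdot R_t\mathsf t$ can be any combination of $\sin\omega t$, $\sin2\omega t$ and $\cos\omega t-\cos2\omega t$.

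With $u=\mathsf a_i$, we can thus connect $\eta_j$ to $\eta_i$ through any real transfer function $P/D$, where

$$\deg P\le2,\qquad D=(\lambda+1)(\mu^2+\omega^2)(\mu^2+4\omega^2).$$

Series and parallel connections give $\lambda^i/D^k$ for $i\le4$ and $k\ge2$. Expanding numerators in powers of $D$, they give every $P/D^k$ with $\deg P<5(k-1)$. This includes $x^k$ for all $k\ge6$, where $x=1/(\lambda+1)$.

Combinations of these powers approximate every stable, strictly proper transfer function uniformly on $\operatorname{Re}\lambda\ge0$. Indeed, $x$ ranges over the disc $|x-\frac12|\le\frac12$. First approximate by a polynomial in $x$ that vanishes at $0$. Then multiply by $(1-(1-x)^k)^5$, which is bounded and tends to $1$ uniformly away from $0$.

Now take $u\in\mathbb C^N$ and the factor $\sin\omega t$. A vector $\mathsf u$ of $2N$ auxiliary coordinates then forces the complex coordinates through

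$$\kappa\omega\,((\mu+\mathcal G)^2+\omega^2)^{-1}.$$

This matrix is invertible for $\operatorname{Re}\lambda\ge0$.

*Step 5: sensors.* Choose finitely many $\ell\in\mathbb C^N\cap\mathsf t^\perp$ whose squares $\ell\otimes\ell$ span the symmetric tensors on that subspace. For each, take a new coordinate and $B=\mathsf a_j(\ell\otimes\ell)$. After complexifying, its response to $\xi e^{\lambda t}$ is

$$\frac\kappa{\lambda+1}\,(\ell\cdot\xi)\,\big(\ell\cdot(\mu-\mathcal G)^{-1}\mathsf t\big)\,e^{\lambda t}.$$

The vector $\mathsf t$ is not an eigenvector of $\mathcal G$. So these responses all vanish only if the $\mathbb C^N$ part of $\xi$ is parallel to $\mathsf t$.

One further sensor measures speed along the orbit. Add the pair $(\mathsf a_j,\mathsf e_\omega,0)$ with small weight. Adjust (b) and (c) so that the complex coordinates of $f$ are unchanged, (18) holds, and

$$f_j=k_j-\eta_j-k'|\theta(\omega)|,\qquad k'>0.$$

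If $\theta(\omega)=e^{i\Phi(t)}$ along a trajectory, then (2) gives

$$\dot\eta_j+\eta_j=\text{const}+k'\dot\Phi(t)\int_0^\infty\kappa e^{-\kappa t'}\sin\big(\Phi(t)-\Phi(t-t')\big)dt'.$$

Put $\Phi=\omega(t+\phi(t))$ and linearize. The transfer function from $\dot\phi$ to $\eta_j$ is

$$\frac{k'\kappa\omega^2}{\kappa^2+\omega^2}\cdot\frac{\mu(\mu+\kappa)}{(\lambda+1)(\mu^2+\omega^2)},$$

which has no zero in $\operatorname{Re}\lambda\ge0$.

*Step 6: feedback.* Regard (19), with the actuators and sensors attached and taken modulo its null vector, as a control system. Its input is $\mathsf u$, and its output $\mathsf y$ consists of the sensor coordinates. All states other than the $\mathbb C^N$ part of $\xi$ form a stable filter driven by that part and by $\mathsf u$.

The system is stabilizable. Consider a left eigenvector with $\operatorname{Re}\lambda\ge0$ that annihilates the input. It vanishes on the $\mathbb C^N$ part of $\xi$, because the actuator transfer function and the corresponding block of $M^\circ$ are invertible. It is then a left eigenvector of a stable matrix, which is impossible.

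The system is also detectable. Consider a mode with $\operatorname{Re}\lambda\ge0$ and zero output. By the first sensors, it lifts to a solution with $\xi=\phi(t)\mathsf t$, where $\dot\phi$ is a multiple of $e^{\lambda t}$. The speed sensor forces $\dot\phi=0$. After subtracting a multiple of the null vector, only stable states remain, so the mode is zero.

An observer-based controller therefore stabilizes the system. It has the form

$$\mathsf u=K_1\mathsf u+K_2\mathsf y,$$

with $K_1,K_2$ stable and strictly proper. By the small-gain theorem, stability persists when their entries are replaced by sufficiently accurate approximations from Step 4. These use finitely many auxiliary coordinates. The sum of all the forms used is a stabilizing $B$, and Step 3 realizes it.

*Step 7: ergodicity.* Normalize the weights to obtain $\pi$, and replace the transition kernel $P$ by $(1-\varepsilon')P+\varepsilon'\pi$. The new chain is uniformly ergodic, with the same invariant law, on a finite union of circles and points.

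Near the orbit, $f$ changes by $\varepsilon'$ times a fixed smooth function. The hyperbolic attracting orbit therefore persists for small $\varepsilon'>0$. On it $\dot w_t\ne0$, so $f(w_t)\ne0$ and $w_t\ne\theta^*$. ∎
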